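# Identifiability under Single-Parent Decoding via the Intermediate Value Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder is *single-parent* if each observed variable depends on at most one latent variable. Brouillard et al. (2024) proved that two such decoders, when they are diffeomorphisms onto a common image, have the same latents up to a permutation and element-wise transformations. Their proof works with Jacobians, as do the proofs of the more general results that imply theirs. We give a proof of a few lines whose only tool is the intermediate value theorem. It shows that the two decoders group the observed variables in the same way, by comparing the values of one latent at two opposite corners of a rectangle. Since nothing is differentiated, the theorem extends to homeomorphisms.

## 1 Introduction

Many scientific measurements come in groups. The grid cells of one climate zone, or the voxels of one brain region, respond to a common quantity that is not recorded. To study causal relations among such quantities, one must first know that the data determine them.

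Brouillard et al. [1] model this situation by giving each observed variable at most one latent parent. Their main theorem [1, Proposition 2] says that the image of such a decoder determines the latents, up to reordering them and reparameterizing each one.

Their proof differentiates the identity $\hat f=f\circ v$ relating two decoders. It applies a Moore–Penrose inverse, shows that a Gram matrix is diagonal, and extracts a permutation from the Leibniz formula for the determinant. It then excludes the remaining entries of $Dv$ by comparing ranks. All of this happens at one point, so a last argument is needed to make the permutation independent of the point.

We replace these steps by one observation: *a continuous real function $u(s,t)$ cannot determine both a nonconstant function of $s$ and a nonconstant function of $t$.* A latent determines all of its children, so a second decoder cannot give two of them different parents. The two decoders therefore have the same groups, and each latent can be read off its group.

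**Contributions.**

1. We prove the main theorem of [1] without derivatives, linear algebra or a local-to-global step, and we weaken its hypothesis from diffeomorphisms to homeomorphisms. (Proposition 2; the entire proof is Appendix A)
2. For completeness, we derive the identifiability of the temporal model and its causal graph. This uses a standard denoising argument, whose statement in [1] needs two corrections. (Proposition 1, Corollary 3, Appendix B)

## 2 Related Work

**Identifiability from Jacobians.** Besides [1], two results give the theorem for diffeomorphisms. Brady et al. [2, Theorem 1] identify blocks of latents for decoders that are compositional and irreducible, two conditions on the supports and ranks of Jacobian blocks. Single-parent decoders satisfy both, with blocks of size one. Matthes et al. [3] extend that result by combining a local theorem about differentials ("Type D" independence) with a globalization theorem. Both works allow vector-valued latents and parents that vary from point to point, which we do not treat. In contrast with all three, our argument is global from the start and needs no differentiability.

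**Identifiability from groupings.** Kim and Zhou [4] recover latent structure from the relation of sharing a parent, which is also the relation we identify. They detect it by assuming that a dependence measure separates siblings from other pairs. Zhang et al. [5, Corollary 1] give a combinatorial proof of disentanglement for discrete latents, assuming that each measurement distinguishes all configurations of its parents. In our setting this would require every nonconstant coordinate of the decoder to be injective. The theorem of [1] makes neither assumption.

**Borrowed ideas.** Our observation about $u(s,t)$ is a variant of the classical fact that the plane has no continuous injection into the line. It also follows from the one-dimensional Borsuk–Ulam theorem [6], applied to the boundary of a rectangle. We prove it directly, and claim only its use for this problem. The denoising argument in Appendix B comes from [7, 8, 1].

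## 3 Identifiability with Single-Parent Decoding

### 3.1 Generative Model

We use the setting of [1], with latents $z^t\in\mathbb R^{d_z}$ and observations $x^t\in\mathbb R^{d_x}$ for $t=1,\dots,T$. Hats denote the corresponding objects of a second model. The main theorem concerns the decoder alone.

**Decoder.** A map $f:\mathbb R^{d_z}\to\mathbb R^{d_x}$ is *single-parent* if each coordinate $f_j$ is a function of at most one $z_i$. A nonconstant $f_j$ then has exactly one parent, and we also regard $f_j$ as a function of that one real variable. We regard constant coordinates as having no parent.

Let $C_i$ be the set of indices of the children of $z_i$, and write $f_{C_i}=(f_j)_{j\in C_i}$, a function on $\mathbb R$. Moving $z_i$ alone changes no output outside $C_i$. Hence, if $f$ is injective, each $f_{C_i}$ is injective. In particular the $C_i$ are nonempty, and they partition the nonconstant coordinates.

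**Transition model.** Given the past, the coordinates of $z^t$ are independent. The conditional law of $z_i^t$ depends only on those $z_j^{t-k}$ with $G^k_{ij}=1$, where $1\le k\le\tau$. The trajectory $z^{\le T}$ has a density $p$, and $z^1$ has full support.

**Observation model.** We have $x^t=f(z^t)+n^t$, where the noises $n^t\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the latents.

### 3.2 Identifiability Analysis

The analysis has two parts. The first is a standard reduction from the law of the observations to a change of latent variables. Throughout, a diffeomorphism onto its image means a $C^1$ embedding.

**Proposition 1** (Reduction to a change of variables). *Let $d_z<d_x$. Suppose that two models give $x^{\le T}$ the same law, and that their decoders $f,\hat f$, not necessarily single-parent, are diffeomorphisms onto their images.*

*Then the domain $U$ of $v:=f^{-1}\circ\hat f$ is open and dense, and contains each $\hat z^t$ almost surely. The map $v$ is a diffeomorphism onto an open set, and $(v(\hat z^t))_{t\le T}$ has the law of $z^{\le T}$. If both images are closed, they are equal and $U=\mathbb R^{d_z}$.*

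The corresponding statement [1, Proposition 1] asserts that the images are always equal. It is also stated for a model with a separate noise variance for each coordinate, although its proof uses a common variance. Appendix B.3 shows that it fails on both counts. This does not affect the main theorem, which involves no noise and takes equality of the images as a hypothesis.

**The main theorem.** The second part shows that the change of variables does not mix latents. The next statement contains [1, Proposition 2], since diffeomorphisms are homeomorphisms. Its proof, in Appendix A, does not use Proposition 1.

**Proposition 2** (Identifiability of the groups and the latents). *Let $f,\hat f:\mathbb R^{d_z}\to\mathbb R^{d_x}$ be single-parent maps that are homeomorphisms onto the same image, and let $v:=f^{-1}\circ\hat f$. Then there is a permutation $\pi$ such that, for every $i$ and $z$,*

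$$
C_i=\hat C_{\pi(i)}\qquad\text{and}\qquad v_i(z)=f_{C_i}^{-1}\bigl(\hat f_{C_i}(z_{\pi(i)})\bigr).\tag{1}
$$

*In particular, $v_i(z)$ is a function of $z_{\pi(i)}$ alone.*

**The causal graph.** No data can reveal an edge that the transition ignores, so identifying $G$ requires the usual minimality convention (cf. [9]). For $T>\tau$, call $G$ *minimal* if the following holds at $t=\tau+1$: we have $G^k_{ij}=1$ exactly when $z_i^t$ and $z_j^{t-k}$ are dependent given the other coordinates of $z^{t-1},\dots,z^{t-\tau}$.

**Corollary 3** (Identifiability of the model). *In Proposition 1, suppose that both decoders are single-parent. Then (1) holds on $U$ for some permutation $\pi$. If moreover $T>\tau$ and both graphs are minimal, then $G^k_{ij}=\hat G^k_{\pi(i)\pi(j)}$ for all $i,j,k$.*

## 4 Discussion

Single-parent identifiability comes down to the fact that, of two disjoint intervals, one lies below the other. Proposition 2 therefore applies to nonsmooth decoders, such as the leaky-ReLU networks used in [1], whenever they are homeomorphisms onto a common image.

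Continuity cannot simply be dropped. If $(a,b):\mathbb R\to\mathbb R^2$ is a bijection, then

$$
f(z)=(a(z_1),b(z_1),z_2),\qquad \hat f(z)=(z_1,a(z_2),b(z_2))
$$

are single-parent bijections onto $\mathbb R^3$, yet $v_1$ depends on both coordinates.

The main limitation of the argument is that it uses the order of $\mathbb R$. It does not cover the vector-valued latents of [2, 3].

## References

[1] P. Brouillard, S. Lachapelle, J. Kaltenborn, Y. Gurwicz, D. Sridhar, A. Drouin, P. Nowack, J. Runge and D. Rolnick. Causal representation learning in temporal data via single-parent decoding. arXiv:2410.07013, 2024. A later version is: Learning a spatial partitioning and its causal relations from temporal data, *CLeaR*, PMLR 323:547–592, 2026. Our numbering, comparisons and corrections refer only to the 2024 version.

[2] J. Brady, R. S. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen and W. Brendel. Provably learning object-centric representations. *ICML*, 2023. arXiv:2305.14229.

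[3] S. Matthes, Z. Han and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*, 2026. arXiv:2509.22196.

[4] D. S. Kim and Q. Zhou. Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926, 2026.

[5] W. Zhang, Y. Wang and Y. Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.

[6] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[7] I. Khemakhem, D. P. Kingma, R. P. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

[8] S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste and S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

[9] J. Peters, D. Janzing and B. Schölkopf. *Elements of Causal Inference*. MIT Press, 2017.

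## Appendix A. Identifiability of the Latents

**Lemma 4** (Opposite corners). *Let $I,J$ be intervals and let $u:I\times J\to\mathbb R$ be continuous. Suppose that functions $\alpha,\beta,\varphi,\psi$ satisfy*

$$
\varphi(s)=\alpha(u(s,t)),\qquad \psi(t)=\beta(u(s,t))\qquad\text{for all }(s,t)\in I\times J.
$$

*Then $\varphi$ is constant on $I$ or $\psi$ is constant on $J$.*

*Proof.* Suppose that $\varphi(a)\ne\varphi(b)$ and $\psi(c)\ne\psi(d)$. By the intermediate value theorem, $u(a,J)$ and $u(b,J)$ are intervals. They are disjoint, because $\alpha$ equals $\varphi(a)$ on the first and $\varphi(b)$ on the second. After swapping $a$ and $b$ if necessary, $u(a,J)$ lies entirely below $u(b,J)$. Likewise, after swapping $c$ and $d$ if necessary, $u(I,c)$ lies entirely below $u(I,d)$. These two facts give

$$
u(a,d)<u(b,c)<u(a,d),
$$

a contradiction. ∎

*Proof of Proposition 2.* Since the images agree, $f$ and $\hat f$ have the same nonconstant coordinates. The map $v$ is continuous, and $\hat f=f\circ v$ gives

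$$
\hat f_j(z)=f_j(v_i(z))\qquad\text{for all }j\in C_i.\tag{2}
$$

**Step 1: the groups agree.** Suppose that $j,k\in C_i$ have different parents under $\hat f$. Call these two variables $s$ and $t$, and fix the other coordinates of $z$. By (2), the nonconstant functions $\hat f_j(s)$ and $\hat f_k(t)$ are both functions of $u(s,t):=v_i(z)$, contradicting Lemma 4. So coordinates that share a parent under $f$ share one under $\hat f$, and the converse holds by symmetry. The two partitions are therefore equal: $C_i=\hat C_{\pi(i)}$ for a permutation $\pi$.

**Step 2: the latents agree.** Equation (2) now reads $\hat f_{C_i}(z_{\pi(i)})=f_{C_i}(v_i(z))$. Since $f_{C_i}$ is injective, this is (1). ∎

## Appendix B. Identifiability of the Temporal Model

Nothing in this appendix is needed for Proposition 2.

### B.1 Proof of Proposition 1

Write $M=f(\mathbb R^{d_z})$, $y^t=f(z^t)$ and $\hat y^t=\hat f(\hat z^t)$, so that $U=\hat f^{-1}(M)$.

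**Step 1: denoising.** We show that $y^{\le T}$ and $\hat y^{\le T}$ have the same law. By symmetry, assume $\sigma\le\hat\sigma$. Equate the two characteristic functions of $x^{\le T}$ and divide by $e^{-\sigma^2\|\omega\|^2/2}$. This shows that $y^{\le T}$ has the law of $\hat y^{\le T}$ plus independent $\mathcal N(0,(\hat\sigma^2-\sigma^2)I)$ noise.

If $\sigma<\hat\sigma$, then $y^1$ has a density on $\mathbb R^{d_x}$. But $y^1$ lies in $M$, which is Lebesgue-null because it is a $C^1$ submanifold of dimension $d_z<d_x$. Hence $\sigma=\hat\sigma$, and the laws agree.

**Step 2: the change of variables.** By Step 1, almost surely $\hat y^t\in M$, that is, $\hat z^t\in U$. Applying $f^{-1}$ shows that $(v(\hat z^t))_{t\le T}$ has the law of $z^{\le T}$.

Since $\hat z^1$ has full support, $U$ is dense, and so $\hat f(\mathbb R^{d_z})\subseteq\overline M$ by continuity. If both images are closed, this inclusion and its symmetric counterpart make them equal. In general, $M$ is locally compact and hence open in $\overline M$, so $U$ is open.

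Finally, $v$ is $C^1$ because $f$ is a $C^1$ embedding. By symmetry, its inverse $\hat f^{-1}\circ f$ is also $C^1$ on an open domain. ∎

In terms of densities, the change-of-variables formula gives

$$
\hat p(\hat z^{\le T})=p\bigl(v(\hat z^1),\dots,v(\hat z^T)\bigr)\prod_{t=1}^T|\det Dv(\hat z^t)|
$$

almost everywhere on $U^T$, and everywhere on $U^T$ if both densities are continuous.

### B.2 Proof of Corollary 3

By continuity and full support, $f_j$ is constant exactly when $y^1_j$ is almost surely constant. So $f$ and $\hat f$ have the same nonconstant coordinates. Equation (2) holds on $U$.

Suppose that $j,k\in C_i$ have different parents $s,t$ under $\hat f$. The set where $\hat f_j'(s)\hat f_k'(t)\neq0$ is open and nonempty, so its intersection with the open dense set $U$ contains an open box. On that box $\hat f_j$ and $\hat f_k$ are nonconstant, and (2) contradicts Lemma 4 as in Appendix A. By symmetry the partitions agree, and inverting $f_{C_i}$ in (2) gives (1) on $U$.

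Each $f_{C_i}$ is a homeomorphism onto its image, since it is the restriction of $f$ to an axis with constant outputs omitted. The same holds for $\hat f_{C_i}$. Thus (1) applies a separate homeomorphism, between subsets of $\mathbb R$, to each latent. Such maps preserve conditional independence in both directions. Since $(v(\hat z^t))_{t\le T}$ has the law of $z^{\le T}$, minimality gives $G^k_{ij}=\hat G^k_{\pi(i)\pi(j)}$. ∎

### B.3 Necessity of the Two Corrections

**The images need not be equal.** Take independent standard Cauchy latents $z^t\in\mathbb R$ in both models, and let

$$
f(z)=\Bigl(\frac{1-z^2}{1+z^2},\ \frac{2z}{1+z^2}\Bigr),\qquad \hat f=-f.
$$

Both decoders are smooth single-parent embeddings, and both send the Cauchy law to the uniform law on the unit circle. With equal noise, the observations have the same law. However, the image of $f$ omits $(-1,0)$, while that of $\hat f$ omits $(1,0)$. Here $v(z)=-1/z$ and $U=\mathbb R\setminus\{0\}$.

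**The noise variances cannot vary freely across coordinates.** Let $T=2$ and $f(z)=\hat f(z)=(z,0)$. Let $(z^1,z^2)$ and $(\hat z^1,\hat z^2)$ be centered Gaussian pairs with covariance matrices

$$
\begin{pmatrix}2&1\\1&2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$

Give the two observed coordinates noise variances $(2,1)$ in the first model and $(1,1)$ in the second. The observations have the same law and $v$ is the identity, but the latent laws differ.
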